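\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Yc}{\tilde Y}
\newcommand{\IX}{\mathrm{IX}}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Def}{Def}

\title{When the Staged Index Overspends:\\
Tight Lower Bounds under Information Sharing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reservation index that is optimal for independent candidates can be applied to correlated
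ones by recomputing it after each observation. With one stage per candidate, the resulting
search is never worse in expectation than stopping at once. We show that with two stages it
can be worse by an unbounded amount, even when the model is exact and the candidates are
identical and share a single hidden bit. For $N\ge2$ candidates with $T\ge2$ stages and
readings in $[0,1]$, the worst-case deficit against immediate stopping has order exactly
$\min\{N,\sqrt{NT}\}$. The upper bound holds for every joint law with own-history costs.
The obstruction extends to all rules that act only on the incumbent and the candidates'
current separate laws. Among such rules with regret at most $\eta$ on every independent
instance, the least worst-case deficit has order $1/\eta$ for deterministic rules and
$1/\sqrt\eta$ for randomized ones. Remembering the current candidate and one number removes
this tradeoff. Unbounded deficits persist under concentrated priors and under a Gaussian
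surrogate with two fidelities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A cost-aware search should at least recover what it spends. For candidates evaluated in one
step, the reservation rule of \citet{weitzman1979} does so even when independence fails.
Recomputed from the current posterior, it buys an evaluation only if the expected improvement
exceeds the price. Its expected utility is therefore at least that of immediate stopping, and
its expected cost is bounded however many candidates there are \citep{xie2025}.

\citet{vu2026staged} extend the rule to the staged Pandora's box, in which a candidate is
evaluated along a ladder of fidelities and can be paused. Their index policy is optimal for
independent candidates. Under a shared surrogate they recompute the indices after each reading,
and bound the regret by $2H\bar\varepsilon$. Here $H$ counts all stages, and $\bar\varepsilon$
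bounds the effect of one reading on the other candidates' values. This is useful when
sharing is weak. It does not say how much the policy can lose when sharing is strong, or
whether the single-stage guarantee survives.

We show that it does not survive, and determine the order of the loss. Call the amount by which
a policy's expected utility falls short of immediate stopping its \emph{deficit}. With readings
in $[0,1]$, the largest deficit of the recomputed index on $N$ candidates with $T$ stages is
\[
 0\quad\text{if }N=1\text{ or }T=1,\qquad\qquad
 \text{of order }\min\{N,\sqrt{NT}\}\quad\text{otherwise}
\]
(Theorem~\ref{thm:order}). The policy can thus spend an arbitrarily large multiple of the best
possible reward while every prediction it uses is correct.

The cause is visible with two stages. Suppose that every candidate has the same unknown final
score and offers a proxy for it, with accuracy $\frac12+\delta$. The index values a proxy as an
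option to complete or abandon that candidate. At the reservation value the two choices are
nearly tied, so the option is worth order $\delta$, and the policy will pay that much. But good
news raises the index of every untouched candidate as well. The policy therefore buys another
proxy and leaves its option unexercised. It takes order $\delta^{-2}$ proxies to learn the
score, at a total cost of order $1/\delta$.

No other function of the candidates' separate laws repairs this for free. We call such
a function a \emph{local rule}. Table~\ref{tab:tradeoff} gives the deficit that a local rule
must accept under sharing in exchange for accuracy under independence.

\begin{table}[htb]
\centering\small
\begin{tabular}{lccl}
\toprule
Policy class & Regret, independent laws & Least worst-case deficit & Result\\
\midrule
Local, deterministic & at most $\eta$ & order $1/\eta$ & Theorem~\ref{thm:tradeoff}\\
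Local, randomized & at most $\eta$ & order $1/\sqrt\eta$ & Theorem~\ref{thm:tradeoff}\\
Remembers an arm and a number & $0$ & $0$ & Proposition~\ref{prop:memory}\\
\bottomrule
\end{tabular}
\caption{Regret under independence against deficit under sharing, as $\eta\to0$.}
\label{tab:tradeoff}
\end{table}

\subsection{Contributions}
We give (i) an unbounded deficit for the recomputed index with identical two-stage candidates
and one shared bit; (ii) a spending bound that needs no restriction on the strength of sharing,
and a construction matching it for all $N$ and $T$; (iii) lower bounds for all deterministic and
all randomized local rules, with rules attaining both; and (iv) consequences for concentrated
priors, Gaussian surrogates and the bound $2H\bar\varepsilon$.

\subsection{Related work}
\label{sec:related}

The closest results are those of \citet{vu2026staged} and \citet{xie2025}. Proposition~5 of the
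former shows that no local rule is optimal for every joint law. Their examples of suboptimality
have regret below one, and Proposition~7 is the upper bound quoted above. The latter paper
proves the comparison with immediate stopping for the single-stage index of \citet{xie2024}.
\citet{vu2026lookahead} study look-ahead stopping for the freeze-thaw version of the
objective. Approximation results for correlated boxes \citep{chawla2020,gergatsouli2023}
concern single-stage minimization. \citet{abdallah2026} bound the price of knowing only
marginal laws in prophet inequalities, where observations are free and no deficit can arise.
We know of no earlier lower bound that grows with the size of a staged instance.

Several ingredients are classical. Reading an inspection as the purchase of an option, and a
loss as a failure to exercise it, is due to \citet{kleinberg2016}; see also
\citet{bowers2024}. Our lower bounds exploit the fact that a bounded martingale can have total
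variation of order $\sqrt n$ in $n$ steps \citep{mertens1977}. Lemma~\ref{lem:contested} uses
the running minimum of the index, as in the prevailing-charge argument of \citet{weber1992}.
\citet{glazebrook1982} bounds the loss of near-index policies for independent discounted arms.
Theorem~\ref{thm:tradeoff} has the form of a consistency--robustness tradeoff
\citep{purohit2018}. The policy of Proposition~\ref{prop:memory} is the forwards induction of
\citet{gittins1979}, and its proof applies the argument of \citet{xie2025} to whole runs. We
include it to mark the scope of the lower bounds.

\paragraph{Organization.}
Section~\ref{sec:setting} fixes the model and lists the results we quote.
Section~\ref{sec:main} determines the deficit of the index, and Section~\ref{sec:local} that of
the best local rules. Section~\ref{sec:consequences} draws consequences for shared surrogates.
Section~\ref{sec:conclusion} states what remains open, and Appendix~\ref{app:gaussian} contains
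the Gaussian calculation.

\section{Staged Search under a Shared Law}
\label{sec:setting}

\paragraph{Arms and readings.}
We use the model of \citet{vu2026staged}. An instance has $N$ candidates, or \emph{arms}. Arm
$i$ has a ladder of $T_i$ stages, some of them designated \emph{collectable}, and
$H=\sum_iT_i$. A state $S$ is the history so far. Advancing arm $i$ costs $c_i(S)$, reveals the
reading $Y$ of its next stage and leads to a state $S'$. Put $\Yc=Y$ at a collectable stage and
$\Yc=-\infty$ elsewhere. The \emph{incumbent} $q$ is the maximum of an initial value $q_0$ and
all collectable readings seen. We write $x\vee y=\max\{x,y\}$.

\begin{assumption}[Coherent law and arm-local costs]\label{assm:standing}
All readings and $q_0$ lie in $[0,1]$. The complete paths of the arms have one known joint law,
and predictions are its conditional laws. The cost $c_i(S)$ is a measurable function of arm
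$i$'s own history. Within each instance, costs are bounded and bounded away from zero.
\end{assumption}

Up to scaling, these are the structural hypotheses of \citet[Proposition~7]{vu2026staged}. They
hold everywhere below except in Proposition~\ref{prop:gaussian}. An instance is
\emph{independent} if the paths of its arms are independent.

\paragraph{Regret and deficit.}
A policy $\pi$ visits states $S_0,\ldots,S_\tau$, pays $c_b$ at step $b<\tau$, and then stops.
Its total cost is $K=\sum_{b<\tau}c_b$ and its value is $V_\pi=\E[q(S_\tau)-K]$. Its
\emph{regret} is $V^\star-V_\pi$, where $V^\star=\sup_\pi V_\pi$, and its \emph{deficit} is
$D_\pi=q_0-V_\pi$. Since $q_0\le V^\star\le1$,
\begin{equation}\label{eq:regret-deficit}
 D_\pi\le\E K,\qquad D_\pi\le V^\star-V_\pi\le1+D_\pi .
\end{equation}

\paragraph{The recomputed index.}
A \emph{run} of arm $i$ from $S$ advances that arm at least once and stops according to that
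arm's readings. Let $M$ be its best collectable reading ($-\infty$ if there is none) and
$\kappa$ its cost. Define
\[
 \Phi_i(S;r)=\sup_{\text{runs}}\E[(M-r)^+-\kappa\mid S],\qquad
 G_i(S)=\sup\{r:\Phi_i(S;r)>0\},\qquad G^*=\max_iG_i .
\]
The \emph{local value} of the arm is $v_{i,S}(r)=r+\Phi_i(S;r)^+$. An exhausted arm has
$\Phi_i^+=0$ and $G_i=-\infty$. The index policy $\IX$ stops when $G^*\le q$ and otherwise
advances an arm with $G_i=G^*$. Our results hold for any rule breaking ties between arms.

We quote the following from \citet[Proposition~1, Lemmas~1 and~3, Theorems~1
and~2]{vu2026staged}.

\begin{proposition}[Known properties of the index]\label{prop:known}\leavevmode
\begin{enumerate}
\item[(i)] In every instance, $\Phi_i$ is jointly measurable, and is nonincreasing and
$1$-Lipschitz in $r$. It is positive exactly for $r<G_i$, it vanishes at a finite $G_i$, and
$G_i\le1-c_i$. Moreover,
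\begin{equation}\label{eq:bellman}
 \Phi_i(S;r)=-c_i(S)+\E\bigl[(\Yc-r)^++\Phi_i(S';r\vee\Yc)^+\bigr].
\end{equation}
The supremum is attained by the run that continues exactly while the arm's current index
exceeds both $r$ and the collectable readings of the run.
\item[(ii)] In an independent instance, define variables on each arm's remaining path by
$W_i(S)=\Yc\vee Z_i(S')$ and $Z_i=\min\{G_i,W_i\}$, with $Z_i=-\infty$ at exhaustion. Then
$\Phi_i(S;r)=\E(W_i-r)^+-c_i$ and $v_{i,S}(r)=\E[r\vee Z_i]$. The regret of any policy is the
expected sum of the nonnegative losses of its actions,
\begin{equation}\label{eq:losses}
 \Delta_{\rm stop}=\E\bigl(\max_jZ_j-q\bigr)^+,\qquad
 \Delta_i=\E\bigl[-\Phi_i(S;O_i\vee G_i)\bigr],\qquad O_i=q\vee\max_{j\ne i}Z_j .
\end{equation}
Every action of $\IX$ has loss zero.
\end{enumerate}
\end{proposition}

\section{Main Results}
\label{sec:main}

\subsection{An unbounded deficit from one shared bit}
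\label{sec:bit}

Three stages in total already suffice for a positive deficit.

\begin{example}[Worse than stopping]\label{ex:small}
Let $U,R,R'$ be independent bits with means $\frac14,\frac12,\frac12$, and let $q_0=0$. Arm $A$
shows the noncollectable reading $U$ at cost $49/200$, and then the collectable reading $R$ at
cost $1/4$. Arm $B$ shows the collectable reading $URR'$ at cost $1/10$. Initially
$G_A=1/100$ and $G_B<0$, so $\IX$ buys $U$. If $U=0$, it completes $A$ and gains $1/4$ in
expectation. If $U=1$, then $G_B=3/5>G_A=1/2$. It opens $B$, and completes $A$ after a zero,
for a gain of $\frac14-\frac1{10}+\frac34(\frac13-\frac14)=\frac{17}{80}$. Hence
\[
 D_\IX=\tfrac{49}{200}-\tfrac34\cdot\tfrac14-\tfrac14\cdot\tfrac{17}{80}=\tfrac7{1600}.
\]
\end{example}

For a growing deficit, fix a prior $p_0\in(0,\frac12]$ and an integer $n\ge1$, and put
\begin{equation}\label{eq:parameters}
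 \delta=\frac1{25\sqrt n},\qquad
 \gamma=\frac{p_0\delta}{32}=\frac{p_0}{800\sqrt n},\qquad
 I=\Bigl(\frac{p_0}2,\frac{3p_0}2\Bigr).
\end{equation}
Let $\Theta$ be a bit with mean $p_0$. A \emph{signal} is a bit that, given $\Theta$, equals
$\Theta$ with probability $\frac12+\delta$. Different signals are conditionally independent.

\begin{lemma}[Slow learning]\label{lem:window}
Let $p_t$ be the posterior mean of $\Theta$ after $t$ signals. With probability at least $3/4$,
all of $p_0,\ldots,p_n$ lie in $I$.
\end{lemma}
\begin{proof}
At posterior $p$, the next signal equals one with probability
$\rho=\frac12+\delta-2\delta(1-p)$. By Bayes' rule the posterior then rises by
$2\delta p(1-p)/\rho$, and otherwise it falls by $2\delta p(1-p)/(1-\rho)$. Since
$|\rho-\frac12|\le\frac1{25}$, the variance of this increment is
\[
 \frac{4\delta^2p^2(1-p)^2}{\rho(1-\rho)}\le17\delta^2p^2 .
\]
The martingale $(p_t)$, stopped on leaving $I$, therefore has variance at most
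$17n\delta^2(3p_0/2)^2$ at time $n$. Chebyshev's inequality bounds the probability of leaving by
$153n\delta^2<1/4$.
\end{proof}

All our lower bounds for bounded readings compare two kinds of arm.

\begin{definition}[Informative and blind arms]\label{def:arms}
Consider an arm whose only collectable reading is its last, which equals $\Theta$, and whose
stage costs are deterministic and at least $\gamma$. Conditionally on the current state, it is
\begin{enumerate}
\item[(a)] \emph{informative with tail $x$} if its next stage costs $\gamma$ and discloses a new
signal $\xi$, all else shown before its last stage is independent of $(\xi,\Theta)$, and the
stages after the next cost $x$ in total;
\item[(b)] \emph{blind with tail $x$} if its remaining readings before the last are jointly
independent of $\Theta$, and its remaining stages cost $x$ in total.
\end{enumerate}
\end{definition}

\begin{lemma}[One more signal]\label{lem:signal}
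Let the posterior mean of $\Theta$ at $S$ be $p\in I$. Let arm $j$ be informative with tail
$x\in[p_0/8,p_0/4]$, and put $g=1-(x-\gamma)/p$. Then $\frac12<g<G_j$. Every arm $i$ that is
blind with tail at least $x$ has $\Phi_i(S;g)\le-\gamma$, and hence $G_i\le g$.
\end{lemma}
\begin{proof}
We have $0<x-\gamma<p_0/4<p/2$, so $\frac12<g<1$. Consider the run that completes $j$ if
$\xi=1$ and abandons it otherwise. As $p(1-g)=x-\gamma$, its gain at $g$ is
\begin{equation}\label{eq:gain}
 -\gamma+(\tfrac12+\delta)p(1-g)-x\bigl(\tfrac12+\delta-2\delta(1-p)\bigr)
 =2x\delta(1-p)-(\tfrac32+\delta)\gamma .
\end{equation}
Since $1-p>\frac14$, we have $2x\delta(1-p)\ge p_0\delta/16=2\gamma$. The gain is positive, so
$G_j>g$.

Let $i$ be blind with tail $x'\ge x$. Whether a run completes it is independent of $\Theta$.
Completion gains $p(1-g)-x'\le-\gamma$ in expectation. Abandonment collects nothing and pays at
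least $\gamma$. Thus $\Phi_i(S;g)\le-\gamma$.
\end{proof}

\begin{theorem}[Deficit with one shared bit]\label{thm:bit}
Take $n=N$ in~\eqref{eq:parameters} and $q_0=0$. Let each of $N$ arms show its own
noncollectable signal at cost $\gamma$, and then the collectable reading $\Theta$ at cost
$p_0/8$. Then
\[
 D_\IX\ge p_0\Bigl(\frac{3\sqrt N}{3200}-1\Bigr).
\]
\end{theorem}
\begin{proof}
While only signals have been bought, every untouched arm is informative and every other arm is
blind, all with tail $p_0/8$. By Lemma~\ref{lem:signal}, $\IX$ buys a further signal whenever
one remains and the posterior lies in $I$. By Lemma~\ref{lem:window} it buys all $N$ with
probability at least $3/4$. Its expected cost is at least $\frac34N\gamma$, and its expected
reward is at most $\E\Theta=p_0$.
\end{proof}

Collection rights play no essential part. If the signals are reported as $0$ or $\frac12$ and
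made collectable, all comparisons at $g>\frac12$ are unchanged. The bound then falls by at most
$\frac12$.

\subsection{A spending bound for every joint law}
\label{sec:upper}

To bound the cost we follow the local values at all outside options simultaneously. For
$r\in[0,1]$, put
\[
 f_j(S;r)=v_{j,S}(r\vee q)-r=(q-r)^++\Phi_j(S;r\vee q)^+,\qquad
 \bar f(S;r)=\max_jf_j(S;r).
\]
These quantities lie in $[0,1-r]$. For an advance of arm $i$ at $S$, define the \emph{drift}
$a(r)=\E\bar f(S';r)-\bar f(S;r)$, and write $a_b(r)$ for the drift at step $b$.

\begin{lemma}[Drift of local values]\label{lem:drift}
An advance of arm $i$ at $S$ satisfies $\E f_j(S';r)\ge f_j(S;r)$ for every arm $j$, and
\begin{equation}\label{eq:own-drift}
 \E f_i(S';r)=(q-r)^++\Phi_i(S;r\vee q)+c_i(S).
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $a(r)\ge0$, and every policy has $\E\sum_{b<\tau}a_b(r)\le1-r$;
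\item[(ii)] if $r\ge q\vee G^*$, then $a(r)\ge c_i(S)+\Phi_i(S;r)$;
\item[(iii)] if $f_i(S;r)=\bar f(S;r)$ and $G_i>r\vee q$, then $a(r)\ge c_i(S)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $j\ne i$. Each run of $j$ available at $S$ is still available at $S'$. Because costs are
arm-local, its payoff is the same function of $j$'s path at both states. By the tower property,
its expected payoff at $S'$ averages to its expected payoff at $S$. Taking suprema gives
$\E v_{j,S'}(r\vee q)\ge v_{j,S}(r\vee q)$. The incumbent cannot fall and $v_{j,S'}$ is
nondecreasing, so $\E f_j(S';r)\ge f_j(S;r)$.

For arm $i$, equation~\eqref{eq:bellman} at the outside option $r\vee q$ is
exactly~\eqref{eq:own-drift}. Since $\Phi_i\ge-c_i$, we have $\Phi_i+c_i\ge\Phi_i^+$, which gives
the inequality for $j=i$.

Thus $\bar f(S_b;r)$ is a maximum of submartingales and takes values in $[0,1-r]$. Telescoping
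proves~(i). Claims~(ii) and~(iii) follow from $\bar f(S';r)\ge f_i(S';r)$
and~\eqref{eq:own-drift}. In~(ii) we use $\bar f(S;r)=0$, and in~(iii) we use
$\Phi_i(S;r\vee q)>0$.
\end{proof}

\begin{theorem}[Spending bound]\label{thm:upper}
In every instance, $\IX$ spends at most one on each arm in expectation, and
\[
 \E\sum_{b<\tau}c_b^2\le1 .
\]
Hence $D_\IX\le\E K\le\min\{N,\sqrt H\}$.
\end{theorem}
\begin{proof}
The process $f_i(S_b;0)$ is a submartingale in $[0,1]$. When $\IX$ advances $i$ we have
$G_i>q$, so by~\eqref{eq:own-drift} its expected increment equals the cost paid. This proves
the first claim.

Suppose that step $b$ advances arm $i$ with index $g=G^*>q$. By
Proposition~\ref{prop:known}(i), $[g,g+c_b]\subseteq[0,1]$, and $\Phi_i(S_b;r)\ge-(r-g)$ on this
interval. Lemma~\ref{lem:drift}(ii) gives
\[
 \int_0^1a_b(r)\,dr\ge\int_g^{g+c_b}\bigl(c_b-(r-g)\bigr)\,dr=\frac{c_b^2}2 .
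\]
Sum over $b$ and take expectations. By Lemma~\ref{lem:drift}(i), the left side totals at most
$\int_0^1(1-r)\,dr=\frac12$. Finally, $\tau\le H$ and the Cauchy--Schwarz inequality give
$\E K\le\sqrt H$.
\end{proof}

\subsection{The exact order for all ladders}
\label{sec:order}

Let $D(N,T)$ be the supremum of $D_\IX$ over instances with at most $N$ arms, each with at most
$T$ stages. To match Theorem~\ref{thm:upper} for long ladders, every stage before the last must
sell a signal. An arm whose run can read many signals ahead is outside the scope of
Lemma~\ref{lem:signal}. We therefore mask each signal with a key held by another arm.

\begin{theorem}[Worst-case deficit of the index]\label{thm:order}
If $N=1$ or $T=1$, then $D(N,T)=0$. There is an absolute constant $\alpha>0$ such that, for all
$N,T\ge2$,
\[
 \alpha\min\{N,\sqrt{NT}\}\le D(N,T)\le\min\{N,\sqrt{NT}\}.
\]
The lower bound uses deterministic costs and at most four possible readings per stage.
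\end{theorem}
\begin{proof}
For $N=1$ the index is optimal. For $T=1$ each of its advances has expected improvement above
its cost, as in \citet{xie2025}. So $D_\IX\le0$ in both cases, with equality when it stops at
once. The upper bound for $N,T\ge2$ is Theorem~\ref{thm:upper}.

For the lower bound, put $T'=\min\{T,N+1\}$. Take $p_0=\frac12$ and $n=N(T'-1)$
in~\eqref{eq:parameters}, and let $q_0=0$. Let $\xi_1,\ldots,\xi_n$ be signals. Let
$\omega_1=0$, and let the keys $\omega_2,\ldots,\omega_{n+1}$ be fair bits, independent of one
another and of all else. For $t<T'$, stage $t$ of arm $i$ has \emph{position} $s=(t-1)N+i$. It is
noncollectable, costs $\gamma$, and shows the pair
\[
 (\xi_s\oplus\omega_s,\ \omega_{s+1}),
\]
coded as a point of $[0,1]$; here $\oplus$ is addition modulo two. Stage $T'$ is collectable,
costs $1/16$ and shows $\Theta$. The cost remaining after stage $t<T'$ is
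$x_t=\frac1{16}+(T'-1-t)\gamma$. It lies in $[\frac1{16},\frac18]$ because $T'-1\le\sqrt n$.

Suppose that exactly the positions before $s=(t-1)N+i\le n$ have been bought. The history is
then equivalent to $\xi_1,\ldots,\xi_{s-1}$ and $\omega_1,\ldots,\omega_s$, so position $s$
discloses $\xi_s$. A position $u>s$ uses two unseen keys, $\omega_u$ and $\omega_{u+1}$. The
positions of one arm differ by at least $N\ge2$, so they use disjoint pairs of keys. Within any
one arm, therefore, everything shown before the last stage, other than $\xi_s$, consists of fair
bits independent of $(\xi_s,\Theta)$.

It follows that arm $i$ is informative with tail $x_t$. Arms $j<i$ are blind with tail $x_t$, and
arms $j>i$ are blind with tail $x_t+\gamma$. If the posterior is in $I$, then $\IX$ buys position
$s$, by Lemma~\ref{lem:signal}. By induction and Lemma~\ref{lem:window}, it buys all $n$
positions with probability at least $3/4$. Together with Example~\ref{ex:small}, this gives
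\[
 D(N,T)\ge\max\Bigl\{\frac7{1600},\ \frac{3\sqrt n}{6400}-\frac12\Bigr\}.
\]
The claim follows because $n\ge\frac12\min\{N^2,NT\}$.
\end{proof}

\section{Local Rules: Regret against Deficit}
\label{sec:local}

The \emph{profile} of a state consists of the incumbent and, for each arm separately, its
remaining ladder, collectable stages, cost functions and posterior path law. A \emph{local rule}
assigns a distribution over actions to each profile, measurably, and samples it afresh at each
step. It is deterministic if every such distribution is a point mass. These are the inputs
considered in \citet[Proposition~5]{vu2026staged}, and $\IX$ is an example. For a local rule
define
\[
 \Reg(\pi)=\sup_{\text{independent instances}}(V^\star-V_\pi),\qquad
 \Def(\pi)=\sup_{\text{all instances}}D_\pi .
\]
Both suprema range over all numbers of arms and stages.

\begin{theorem}[Optimal tradeoffs]\label{thm:tradeoff}
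There are absolute constants $\alpha,\eta_0>0$ such that, for $0<\eta\le\eta_0$,
\begin{align*}
 \frac\alpha\eta&\le\inf\{\Def(\pi):\pi\text{ deterministic and local},\ \Reg(\pi)\le\eta\}
   \le1+\frac1{2\eta},\\
 \frac\alpha{\sqrt\eta}&\le\inf\{\Def(\pi):\pi\text{ local},\ \Reg(\pi)\le\eta\}
   \le2+\frac3{2\sqrt\eta}.
\end{align*}
In particular, every local rule that is optimal under independence has $\Def(\pi)=\infty$.
\end{theorem}

\subsection{Lower bounds}
\label{sec:local-lower}

The profile of any state $S$ is also the initial profile of an independent instance, obtained
by taking the product of the arms' laws. We call this instance the \emph{surrogate} at $S$, and
its initial losses~\eqref{eq:losses} the surrogate losses. A local rule acts identically at $S$
and at the start of the surrogate. As all losses are nonnegative,
Proposition~\ref{prop:known}(ii) shows that
\begin{equation}\label{eq:test}
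 \Reg(\pi)\le\eta\quad\Longrightarrow\quad
 \text{at every state, the action of $\pi$ has expected surrogate loss at most $\eta$.}
\end{equation}
Throughout this subsection $p_0=\frac12$, so $\gamma=1/(1600\sqrt n)$.

\begin{lemma}[Price of refusing a signal]\label{lem:refuse}
In the setting of Lemma~\ref{lem:signal}, suppose that $p_0=\frac12$ and $q=0$. The surrogate
losses satisfy $\Delta_{\rm stop}\ge\frac1{16}$, and $\Delta_i\ge\beta/8$ for every arm $i\ne j$
and $\beta>0$ with $\Phi_i(S;g)\le-\beta$.
\end{lemma}
\begin{proof}
Only the last reading of arm $j$ is collectable. Hence $Z_j$ is the minimum of that reading and
of the indices along the arm's path. Positivity of~\eqref{eq:gain} implies that completing the
arm after $\xi=1$ has positive gain at $g$. Later intermediate readings leave the posterior
unchanged, and the remaining cost only falls. So on $\{\xi=1\}$ every index along the path
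exceeds $g$, and
\[
 \Prob(Z_j>g)\ge\Prob(\xi=1,\Theta=1)\ge p/2\ge\tfrac18 .
\]
This gives $\Delta_{\rm stop}\ge g/8\ge\frac1{16}$. The integrand defining $\Delta_i$
in~\eqref{eq:losses} is nonnegative. On $\{Z_j>g\}$ it is at least $\beta$, because there
$O_i>g$.
\end{proof}

\begin{proof}[Proof of the deterministic lower bound in Theorem~\ref{thm:tradeoff}]
Let $n$ be the largest integer with $\eta<\gamma/8$, that is, with $12800\,\eta\sqrt n<1$. Use
the instance of Theorem~\ref{thm:bit} with $N=n$. Consider a state at which only signals have
been bought, one remains, and the posterior is in $I$. By Lemmas~\ref{lem:signal}
and~\ref{lem:refuse}, stopping and completing an arm both have surrogate loss above $\eta$.
By~\eqref{eq:test}, a deterministic rule must buy a signal. The proof of Theorem~\ref{thm:bit}
now gives $D_\pi\ge3\sqrt n/6400-\frac12$, which has order $1/\eta$ for small $\eta$.
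\end{proof}

A randomized rule can escape from that instance. It may complete an arm with probability of
order $\eta/\gamma$ at each step, and one completion ends the search. We therefore divide the
cost of completion into many small \emph{tolls}. Paying a toll could by itself put an arm ahead of
all informative arms. To prevent this, each new toll also identifies a fresh supply of
informative arms with an equally short tail.

\begin{proof}[Proof of the randomized lower bound in Theorem~\ref{thm:tradeoff}]
Let $n$ be the largest perfect square with $\eta n\le1/5000$. For small $\eta$ we have
$n\ge10^4$. Put
\[
 L=\frac1{16\gamma}=100\sqrt n\le n,\qquad
 x_\ell=\frac18-\ell\gamma\in\Bigl[\frac1{16},\frac18\Bigr]\quad(0\le\ell\le L).
\]

\emph{1. The instance.}
Each \emph{level} $\ell\in\{0,\ldots,L-1\}$ has $33L$ groups of $n$ arms. Let $J_0=1$. Let the
labels $J_1,\ldots,J_L$ be uniform on $\{1,\ldots,33L\}$, independent of one another, of $\Theta$
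and of all signals. An arm of level $\ell$ is \emph{live} if it belongs to group $J_\ell$. The
ladder of every arm of level $\ell$ consists of:
\begin{enumerate}
\item[(a)] its own signal, at cost $\gamma$;
\item[(b)] tolls numbered $\ell+1,\ldots,L$, each at cost $\gamma$, where toll $m$ shows
$J_m/(33L)$ if the arm is live and zero otherwise;
\item[(c)] a last stage, at cost $1/16$, showing $\Theta$ if the arm is live and zero otherwise.
\end{enumerate}
Only the last stage is collectable, and $q_0=0$. The remaining cost is $x_\ell$ after the signal
and $x_m$ after toll $m$.

\emph{2. The initial phase.}
At any state, let $k$ be the largest number of a toll that has shown a nonzero reading, with
$k=0$ if there is none. Call an advance that does not buy a signal a \emph{deviation}. The
initial phase ends as soon as one of the following occurs:
\begin{enumerate}
\item[(E1)] the $n$th signal is bought;
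\item[(E2)] the posterior mean of $\Theta$ leaves $I$;
\item[(E3)] the rule stops;
\item[(E4)] the $L$th deviation is made;
\item[(E5)] a toll is bought on an arm whose level exceeds the current $k$, and it shows a
nonzero reading.
\end{enumerate}

Consider a state before the end of the phase. Each nonzero toll so far came from an arm whose
level was at most the value of $k$ at that time, so its number exceeded that value by at most
one. Therefore $k$ is at most the number of deviations, $k<L$, and $J_0,\ldots,J_k$ are known.
No live arm has passed toll $L$. Hence $q=0$, and the only observed readings that depend on
$\Theta$ are signals.

The likelihood of the history thus factorizes over $\Theta$ and the individual labels. The
posterior of $\Theta$ is the one given by the signals, and $\Theta$ remains independent of the
labels. For $\ell>k$, the label $J_\ell$ is uniform on the groups of level $\ell$ that have not
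shown a zero toll. There are at least $32L$ of these. So an arm of level above $k$ is live with
conditional probability at most $1/(32L)=\gamma/2$.

\emph{3. Each decision is probably a signal.}
Fewer than $n$ signals have been bought, so the live group of level $k$ contains an untouched
arm. That arm is informative with tail $x_k$. Let $g$ be as in Lemma~\ref{lem:signal}, and let
$i$ be an available arm whose signal has been bought. If $i$ has level at most $k$ and is live,
it is blind with tail at least $x_k$, so $\Phi_i(S;g)\le-\gamma$. In every other case its
collectable reading is nonzero with probability at most $\gamma/2$, while any run pays at least
$\gamma$. Then $\Phi_i(S;g)\le-\gamma/2$.

By Lemma~\ref{lem:refuse}, stopping has surrogate loss at least $1/16$, and every deviation has
surrogate loss at least $\gamma/16$. By~\eqref{eq:test}, the rule stops with conditional
probability at most $16\eta$. It deviates with conditional probability at most
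$16\eta/\gamma=256\eta L$.

\emph{4. How the phase ends.}
The signals are identically distributed and independent given $\Theta$ and the labels, so they
may be generated in the order of purchase. Lemma~\ref{lem:window} then bounds the probability
of~(E2) by $1/4$. The phase contains at most $n+L\le2n$ decisions, so~(E3) has probability at
most $32\eta n$. The expected number of deviations in the phase is at most $512\eta nL$, so~(E4)
has probability at most $512\eta n$ by Markov's inequality. At most $L$ tolls are bought,
so~(E5) has probability at most $L\gamma/2=1/32$.

These four bounds sum to at most $\frac14+\frac{544}{5000}+\frac1{32}<\frac12$. Hence~(E1) occurs
with probability at least $1/2$. The final reward is at most $\Theta$, so
\[
 D_\pi\ge\frac{n\gamma}2-\frac12=\frac{\sqrt n}{3200}-\frac12 ,
\]
which has order $1/\sqrt\eta$ for small $\eta$.
\end{proof}

\subsection{Rules attaining the bounds}
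\label{sec:local-upper}

Fix an integer $m\ge1$, and consider the grid $\{0,w,2w,\ldots,1\}$ of width $w=1/m$. At a state
with $G^*>q$, let $r=r(S)$ be the grid point with $r<G^*\le r+w$. The state is \emph{contested}
if at least two arms have index above $r$. When an arm $i$ with $G_i>r$ is selected, put
\[
 u=-\Phi_i(S;r+w).
\]
Proposition~\ref{prop:known}(i) gives $0\le u\le w$.

\begin{definition}[Two local rules]\label{def:rules}
Both rules stop when $G^*\le q$, and break ties by arm label. When $G^*>q$:
\begin{enumerate}
\item[(a)] the \emph{grid rule} advances an arm maximizing $\Phi_i(S;r\vee q)$;
\item[(b)] the \emph{halting rule} selects an arm of largest index and advances it, except that
at a contested state it stops instead with probability $wu$.
\end{enumerate}
\end{definition}

Since $G^*>r\vee q$, the arm selected by either rule has $G_i>r\vee q$. The next lemma shows
that contested steps carry little total weight under independence.

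\begin{lemma}[Contested steps]\label{lem:contested}
In an independent instance, both the grid rule and $\IX$ satisfy
\[
 \E\sum_{b<\tau:\ S_b\text{ contested}}u_b\le w .
\]
\end{lemma}
\begin{proof}
Fix a grid point $r<1$ and put $\psi(z)=\min\{(z-r)^+,w\}$. Define
\[
 \Psi(S)=\E\psi\bigl(q\vee\max_jZ_j\bigr)\quad\text{for }\IX,\qquad
 \Psi(S)=\max_j\E\psi(q\vee Z_j)\quad\text{for the grid rule}.
\]
In both cases $0\le\Psi\le w$, and $\Psi=0$ when $q\vee G^*\le r$. An advance of arm $i$ replaces
$q\vee Z_i$ by $q\vee W_i\ge q\vee Z_i$. It does not lower the incumbent or change the law of any
other $Z_j$. Hence $\Psi(S_b)$ is a submartingale.

We claim that its expected increment is at least $u$ at each step with $r(S)=r$. At such a step
$r<G_i\le r+w$. For any random variable $O\le G_i$, the two cases $W_i\le G_i$ and $W_i>G_i$ give
\[
 \psi(O\vee W_i)-\psi(O\vee Z_i)=(W_i-G_i)^+-(W_i-r-w)^+ .
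\]
The right side has mean $\Phi_i(S;G_i)-\Phi_i(S;r+w)=u$. For $\IX$, the claim follows with
$O=O_i$. For the grid rule, every $q\vee Z_j$ is at most $r+w$, so
$\E\psi(q\vee Z_j)=f_j(S;r)$. The selected arm thus attains the maximum defining $\Psi$, and the
claim follows with $O=q$.

Let $\sigma_r$ be the first $b\le\tau$ at which $q\vee G^*\le r$, or $\infty$ if there is none.
Then $\sigma_{r+w}\le\sigma_r$, and a step with $r(S_b)=r$ has $b\ge\sigma_{r+w}$. From time
$\sigma_r$ onward, at most one arm has index above $r$. Indeed, an advance changes only one index,
and if exactly one arm has index above $r$, neither policy advances another. All contested steps
with $r(S_b)=r$ therefore lie in $[\sigma_{r+w},\sigma_r)$. Summing expected increments over this
interval, we find that their expected total weight is at most
\[
 \E\bigl[\Psi(S_{\min\{\sigma_r,\tau\}})-\Psi(S_{\min\{\sigma_{r+w},\tau\}})\bigr]
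 \le w\,\Prob(\sigma_{r+w}<\infty,\ \sigma_r=\infty).
\]
The inequality holds because the difference is zero if $\sigma_{r+w}=\infty$, and nonpositive if
$\sigma_r<\infty$. The events on the right are disjoint for different $r$. Summing over the grid
proves the lemma.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:tradeoff}]
By Lemma~\ref{lem:drift}(i), under any joint law the expected drift summed over all steps and all
grid points is at most $\sum_r(1-r)=(m+1)/2$.

\emph{The grid rule.}
Each of its advances satisfies the hypotheses of Lemma~\ref{lem:drift}(iii) at the grid point
$r(S)$. Hence $\E K\le(m+1)/2$ in every instance. Now let the instance be independent. The rule's
stops and uncontested advances are actions of $\IX$, and lose nothing. At a contested advance,
$O_i\vee G_i\le r+w$, so~\eqref{eq:losses} gives $\Delta_i\le u$. By Lemma~\ref{lem:contested}, the
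regret is at most $w$. Take $m=\lceil1/\eta\rceil$.

\emph{The halting rule.}
At an uncontested advance, every other arm has $f_j(S;r)=(q-r)^+$, so $c_b\le a_b(r)$ by
Lemma~\ref{lem:drift}(iii). At a contested advance, $c_b\le a_b(r+w)+u_b$ by
Lemma~\ref{lem:drift}(ii). The expected sum of $wu_b$ over all contested decisions equals the
probability of a random stop, and so is at most one. Therefore
\[
 \E K\le\frac{m+1}2+\frac1w=\frac{3m+1}2
\]
in every instance. In an independent instance the rule follows $\IX$ until a random stop, which
loses at most one. By Lemma~\ref{lem:contested}, applied along the path of $\IX$, a random stop
has probability at most $w^2$. Take $m=\lceil1/\sqrt\eta\rceil$.
\end{proof}

\section{Consequences for Shared Surrogates}
\label{sec:consequences}

\paragraph{The discrepancy bound.}
\citet[Proposition~7]{vu2026staged} prove $V^\star-V_\IX\le2H\bar\varepsilon$ whenever every
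feasible advance, of an arm $i$ at a state $S$, satisfies
\[
 \E\sum_{j\ne i}\ \sup_{r\in[q(S'),1]}|v_{j,S'}(r)-v_{j,S}(r)|\le\bar\varepsilon .
\]
Combining this with Theorem~\ref{thm:upper} and~\eqref{eq:regret-deficit} gives the following.

\begin{corollary}[Regret under arbitrary sharing]\label{cor:regret}
In every instance, $V^\star-V_\IX\le\min\{2H\bar\varepsilon,\ 1+N,\ 1+\sqrt H\}$.
\end{corollary}

The improvement can be large. In Theorem~\ref{thm:bit} with $p_0=\frac12$, a last stage that
shows zero lowers every other local value by a constant. There $2H\bar\varepsilon$ has order at
least $N^2$, whereas the regret has order $\sqrt N$. By Theorem~\ref{thm:order}, neither new term
can be improved by more than a constant factor. When sharing is weak, the first term can be
improved by at most a factor of two.

\begin{example}[Weak sharing]\label{ex:weak}
Let $R,\omega$ be independent fair bits, $q_0=0$ and $\bar\varepsilon\le\frac14$. Arm $A$ shows the
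noncollectable reading $R\oplus\omega$ at cost $c$, and then the collectable reading $R$ at cost
$\frac12$. Arm $B$ has $H-2$ noncollectable stages of cost $c$. Each of them independently shows
$\omega$ with probability $4\bar\varepsilon$, and a blank otherwise.

The local value of $B$ never changes. An advance of $B$ changes that of $A$ only when $\omega$ is
first shown, and then by at most $\frac14$ in expectation. So $\bar\varepsilon$ is a valid bound.
The index stops at once. Buying all noncollectable stages, and completing $A$ when $R$ is known
to be one, has value at least $\frac14(1-(1-4\bar\varepsilon)^{H-2})-Hc$. The regret is therefore
at least $(1-o(1))H\bar\varepsilon$ as $H\to\infty$ with $H\bar\varepsilon\to0$ and
$c=o(\bar\varepsilon)$.
\end{example}

\paragraph{Concentrated priors.}
\citet{vu2026staged} caution that concentration of a common component does not by itself make
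their bound vanish. Theorem~\ref{thm:bit} shows that it does not control the regret itself,
uniformly in the size of the pool. Its arms are conditionally independent given one bit. With
$p_0=N^{-1/4}$, the prior converges to a point mass in total variation, while the regret grows at
least as fast as a constant times $N^{1/4}$.

\paragraph{Gaussian surrogates.}
The effect does not depend on binary readings. The next model has a nonsingular covariance
matrix and a different final score for each arm. Its readings are unbounded, but the definitions
of $\Phi_i$, $G_i$ and $\IX$ apply unchanged.

\begin{proposition}[Two Gaussian fidelities]\label{prop:gaussian}
Let $\Theta,\xi_1,\ldots,\xi_N,\zeta_1,\ldots,\zeta_N$ be independent standard normal variables,
and let $q_0=0$. Arm $i$ shows the noncollectable proxy $\Theta+\sqrt N\xi_i$ at cost
$1/(1000\sqrt N)$. It then shows the collectable score $\Theta+\zeta_i$ at cost
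$d=\E(\zeta_1-1)^+$. Then $D_\IX\ge\sqrt N/2000-O(\sqrt{\log N})$.
\end{proposition}

The proof is in Appendix~\ref{app:gaussian}.

\paragraph{Memory removes the tradeoff.}
The lower bounds use the fact that a local rule forgets the index at which it bought an option.
Forwards induction keeps that number, and works in blocks. At the start of a block it stops if
$G^*\le q$. Otherwise it records $g=G^*$ and advances an arm of that index. It continues this arm
while the arm's recomputed index exceeds $g\vee q$, whatever happens to the other indices.

\begin{proposition}[Forwards induction]\label{prop:memory}
This policy is optimal in every independent instance, and has nonpositive deficit in every
instance.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:known}(i), a block is a run attaining $\Phi_i(S;g)=0$. Its expected cost
is thus $\E(M-g)^+$. This is at most the expected rise $\E(M-q)^+$ of the incumbent, where $q<g$
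is the incumbent at the start of the block. Summing over the at most $H$ blocks gives the second
claim. Under independence, the other indices stay at most $g$ during a block. Every action is
then an index action and has loss zero.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The recomputed reservation index is safe with one stage per arm, and can overspend without bound
with two. Its worst-case deficit has order $\min\{N,\sqrt{NT}\}$. Every local rule that is nearly
optimal under independence inherits a deficit, of order at least $1/\eta$ without randomization
and $1/\sqrt\eta$ with it, and both orders are attained. An implementation on a shared surrogate
can avoid the deficit by finishing each run at the index at which the run began.

These are worst-case statements. Our constants are small and unoptimized, so the growing lower
bounds become positive only for large pools. They do not measure how often the effect occurs with
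fitted surrogates. The construction for long ladders uses auxiliary keys, and we do not know
whether one shared bit suffices for the same order. We have also not determined the worst regret
as a joint function of $H$ and $\bar\varepsilon$ between the regimes of Example~\ref{ex:weak} and
Theorem~\ref{thm:order}.

\appendix
\section{Proof of Proposition~\ref{prop:gaussian}}
\label{app:gaussian}

\begin{proof}
Suppose that $k<N$ proxies and no scores have been bought. The posterior of $\Theta$ is normal,
with some mean $\mu_k$ and variance $s^2=N/(N+k)\in(\frac12,1]$. Every score has conditional mean
$\mu_k$ and variance $1+s^2$. An arm whose proxy has been bought therefore has index
$g=\mu_k+z$, where $z$ solves
\[
 \E\bigl(\sqrt{1+s^2}\,\zeta_1-z\bigr)^+=d .
\]
We have $z\ge1$ by the definition of $d$. Also $z\le2$, because
$\E(\sqrt2\,\zeta_1-2)^+<0.06<0.08<d$.

Consider an untouched arm, and let $U$ be its proxy, standardized under the current posterior.
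Its score can be written as $\mu_k+\beta U+X$, where
\[
 \beta=\frac{s^2}{\sqrt{s^2+N}}\ge\frac1{2\sqrt{2N}} ,
\]
and $X$ is a centered normal variable, independent of $U$, with variance $1+s^2-\beta^2\ge1$. Put
$\chi(y)=(y-z)^+$. By symmetry of $U$,
\[
 d=\tfrac12\E\chi(X+\beta|U|)+\tfrac12\E\chi(X-\beta|U|).
\]
Consider the run that buys the score exactly when $U>0$. Before the cost of the proxy is
subtracted, its gain at $g$ is
\[
 \tfrac12\E\chi(X+\beta|U|)-\tfrac d2
 =\tfrac14\E\bigl[\chi(X+\beta|U|)-\chi(X-\beta|U|)\bigr]
 \ge\tfrac14\,\beta\,\E|U|\,\Prob(X\ge z).
\]
Since $\E|U|>0.79$ and $\Prob(X\ge z)\ge\Prob(\zeta_1\ge2)>0.022$, this exceeds
$0.0015/\sqrt N$, and hence the cost of the proxy. So every untouched arm has index above $g$.
If $\mu_k>-1$, then $g>0=q$ and $\IX$ buys another proxy.

The posterior means $\mu_0,\ldots,\mu_N$ given successive proxies form a centered martingale with
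final variance $\frac12$. By Kolmogorov's inequality, they all exceed $-1$ with probability at
least $\frac12$. On this event $\IX$ buys all $N$ proxies, so $\E K\ge\sqrt N/2000$. Its expected
reward is at most $\E(\Theta+\max_i\zeta_i)^+=O(\sqrt{\log N})$.
\end{proof}

\end{document}
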